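# The Critical Noise Level of Fictitious Play on Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Network Aggregative (NA) game, each agent responds to a measurement of the average strategy of their neighbours. Simulations suggest that Gaussian errors in this measurement can stop Fictitious Play from cycling. We ask how much noise a network needs for learning to converge in *every* game played on it.

We show that each strongly connected network has a finite critical noise level $\gamma_c$. Above it, Fictitious Play converges almost surely, whatever the payoffs and the number of actions. Below it, convergence fails in some game. We prove that $3/(4\sqrt\pi)\le\gamma_c<1/\sqrt\pi$, and that the lower value is attained by all sufficiently good expanders, including complete graphs and stars. We also find $\gamma_c$ exactly for directed rings. On undirected networks, $1/\sqrt\pi-\gamma_c$ equals the spectral gap up to universal constant factors. Thus, on every network, cycles disappear from all games strictly before equilibria become unique.

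## KEYWORDS

Multi-Agent Learning, Fictitious Play, Network Games, Measurement Noise, Spectral Gap

## 1 INTRODUCTION

Agents who adapt to one another need not settle down. Even in small games, Fictitious Play (FP) can cycle forever [11]. Convergence guarantees therefore usually restrict the payoffs, for instance to be zero-sum. The designer of a multi-agent system, however, may know the communication network and the quality of the sensors while knowing little about the payoffs.

Hussain and Belardinelli [9] report an experiment which suggests that this information could suffice. They run FP on a chain of three agents and corrupt each agent's measurement of their neighbours with Gaussian noise of standard deviation $\gamma$. Their game cycles at $\gamma=0.1$ but appears to converge at $\gamma=0.5$. They leave the explanation open.

Such noise differs from the usual random perturbation of payoffs. No fixed amount of payoff noise can stabilise all games, since scaling up the payoffs drowns it out. Measurement noise is unaffected by this scaling, which leads to our question:

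*How much measurement noise does a given network need for Fictitious Play to converge in every game played on it, and which feature of the network decides this amount?*

**Model and Contributions.** We call this amount the *critical noise level* $\gamma_c(W)$ of the network $W$. Let $\lambda<1$ be the second largest eigenvalue of $W$, symmetrised if the network is directed. Our main results (Theorems 1 and 2) show that every strongly connected network satisfies

$$\frac34\;\le\;\sqrt\pi\,\gamma_c(W)\;\le\;\max\left\{\frac34,\ \sqrt{\frac{1+\lambda}{2}}\right\}.\tag{1}$$

They also give the following.

- If $\lambda\le 1/8$, then $\gamma_c=3/(4\sqrt\pi)\approx0.423$. This covers the three-agent chain, so at $\gamma=0.5$ learning on that chain converges for all payoffs.
- On the directed ring of $N\ge3$ agents, $\sqrt\pi\gamma_c=\max\{3/4,\cos(\pi/N)\}$, which attains the upper bound in (1).
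- On every undirected network with $\lambda\ge0$, we have $(1-\lambda)/4\le1-\sqrt\pi\gamma_c\le1-\lambda$.

Convergence here means almost sure convergence of the discrete-time process to a single point. All the lower bounds come from stable limit cycles.

**Related Work.** **Network Aggregative Games** were introduced in [18], and FP on them was studied in [9]. Equilibria of best responses to noisy beliefs, and their invariance under payoff scaling, are studied by Friedman [4].

**Learning with noise** has mostly been analysed for perturbed payoffs [5]. Convergence is known in special classes, such as zero-sum and potential games [8]. For arbitrary network games, [10, 15] give exploration rates which suffice for Q-Learning to converge; see also [21] for spectral thresholds for logit fixed points. The conditions of [10, 15] grow with the payoffs and force the equilibrium to be unique. No argument that forces uniqueness can prove (1), because every network carries a game with several equilibria for all $\gamma<1/\sqrt\pi$ (Proposition 1). Our method also gives a sharp threshold for Gaussian payoff noise (Corollary 2).

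**Area contraction** as a route to convergence is due to Smith [19] and Li and Muldowney [16], who extend Bendixson's criterion. Benaïm and Hirsch [2] use the planar criterion for $2\times2$ games. The closest work in method is that of Ghosh [6]. It uses area contraction, with matching periodic examples, to obtain sharp conditions for deterministic best-response dynamics with scalar actions and assumed bounds on the slopes of best responses. Our agents have states of arbitrary dimension, and no such bounds are assumed. Our main task is to find how much area a network of noisy decision makers can create (Lemma 2).

The extremal decision rule behind the constant $3/4$ splits a plane into three equal sectors. This is the Gaussian *propeller* of Khot and Naor [13], whose optimality for the sum of squared Gaussian moments is proved in [7] for dimension three and in [17] for all dimensions. We need an anisotropic planar inequality, which we prove directly.

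## 2 PRELIMINARIES

In this section we define the games, the learning process and the critical noise level, and state the standard results that we use.

### 2.1 Network Aggregative Games

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, be the set of agents. Let $\Delta\subset\mathbb R^n$ be the unit simplex and put $X=\Delta^N$.

**Definition 1 (NA Game).** *A* network *is an irreducible row-stochastic matrix $W=(w^{\mu\nu})_{\mu,\nu\in\mathcal N}$. A* game on $W$ *consists of a number of actions $n$ and matrices $A^\mu\in\mathbb R^{n\times n}$. At $x\in X$, agent $\mu$ has* reference *$\sigma^\mu(x)=\sum_\nu w^{\mu\nu}x^\nu$ and payoff $x^\mu\cdot A^\mu\sigma^\mu(x)$.*

Let $\rho$ be the stationary distribution of $W$. We use the inner product $\langle f,g\rangle=\sum_\mu\rho_\mu\bar f_\mu g_\mu$ on $\mathbb C^N$, and likewise $\langle u,v\rangle=\sum_\mu\rho_\mu u^\mu\cdot v^\mu$ on $E=(\mathbb R^n)^N$. Adjoints refer to these inner products.

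The matrix $(W+W^*)/2$ is self-adjoint, stochastic and irreducible. Its largest eigenvalue is therefore $1$, and we denote its second largest by $\lambda<1$. We call $W$ *undirected* if $W=W^*$. This holds whenever $W$ is obtained by normalising the rows of a symmetric weight matrix.

**Example 1.** The three-agent chain of [9] is

$$W=\begin{bmatrix}0&1&0\\ w&0&1-w\\0&1&0\end{bmatrix},\qquad w\in(0,1).$$

It is undirected with eigenvalues $1,0,-1$, so $\lambda=0$. The *directed ring* has $w^{\mu,\mu-1}=1$, with indices modulo $N$, and $\lambda=\cos(2\pi/N)$.

### 2.2 Noisy Fictitious Play

For $y\in\mathbb R^n$, let $b^\mu(y)=e_i$, where $i$ is the least index maximising $(A^\mu y)_i$.

**Definition 2 (Noisy FP).** *Fix $\gamma>0$ and $x(1)\in X$, and let $\xi^\mu(k)$ be independent standard Gaussian vectors in $\mathbb R^n$.* Noisy FP *is the process*

$$x^\mu(k+1)=x^\mu(k)+\frac1{k+1}\Big(b^\mu\big(\sigma^\mu(x(k))+\gamma\xi^\mu(k)\big)-x^\mu(k)\Big).$$

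**Remark 1.** The error is added to the time-averaged reference on which the agent acts. The description in [9] could also be read as adding errors before averaging. Those errors would average to zero, and any limit would be a fixed point of noiseless FP. The displaced fixed points reported in [9] therefore point to the reading adopted here. □

Put $R^\mu(y)=\mathbb E\,b^\mu(y+\gamma\xi)$ and $\Phi^\mu(x)=R^\mu(\sigma^\mu(x))$. The *mean dynamic* of noisy FP is

$$\dot x=F(x):=\Phi(x)-x.\tag{2}$$

As the Gaussian convolution of a bounded function, $R^\mu$ is real analytic, and

$$DR^\mu(y)=\gamma^{-1}\,\mathbb E\big[b^\mu(y+\gamma\xi)\,\xi^{\top}\big].\tag{3}$$

Thus (2) defines a flow $\phi_t$ on $E$, with $\phi_t(X)\subset X$ for $t\ge0$. We call the zeros of $F$ *equilibria*. They lie in $X$, and need not be Nash equilibria of the noiseless game. A *stable limit cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers have modulus less than one.

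**Definition 3 (Critical Noise Level).** *$\gamma_c(W)$ is the supremum of those $\gamma$ for which, in some game on $W$ and from some initial state, noisy FP has positive probability of not converging.*

Lemma 5 shows that convergence fails in some game at *every* $\gamma<\gamma_c(W)$, so this is a true threshold.

### 2.3 Standard Results

A compact invariant set $\Lambda$ is *internally chain recurrent* if, for all $p\in\Lambda$ and $\varepsilon>0$, there are $m\ge1$, points $p=p_0,\dots,p_m=p$ in $\Lambda$ and times $t_i\ge1$ with $\|\phi_{t_i}(p_i)-p_{i+1}\|<\varepsilon$.

Noisy FP is a stochastic approximation of (2) with steps $1/(k+1)$ and bounded martingale noise, so the following applies.

**Fact 1** ([1, Propositions 4.1, 4.2 and Theorems 5.7, 7.3]).

(a) Almost surely, the limit set of $(x(k))$ is connected, invariant and internally chain recurrent.

(b) Call a point *attainable* if, for each of its neighbourhoods and each $k$, the process has positive probability of visiting that neighbourhood after time $k$. If the basin of an attractor contains an attainable point, then with positive probability the limit set lies in that attractor.

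**Fact 2** ([3]; see also [20, Chapter V]). Let $\psi$ be a $C^1$ map and $K$ a compact set with $\psi(K)=K$. Let $s_1\ge s_2$ be the two largest singular values of $D\psi$. If $\sup_K s_1s_2^{\,d}<1$ for some $d\in(0,1]$, then $K$ has Hausdorff dimension at most $1+d$.

**Fact 3** (Hopf bifurcation, [14, Chapters 3 and 5]). Consider a smooth family of vector fields, indexed by $\gamma$ and vanishing at $0$. Suppose that at $\gamma_0$ the Jacobian $J$ has simple eigenvalues $\pm i\omega$, with $\omega>0$, whose real part has negative derivative in $\gamma$. Suppose that all other eigenvalues have negative real part. If the first Lyapunov coefficient is negative, then there is a stable limit cycle for all $\gamma<\gamma_0$ close to $\gamma_0$. This coefficient has the sign of:

(a) $\operatorname{Re}c$, if the critical eigenplane is invariant and carries the equation $\dot z=i\omega z+a\bar z^2+c|z|^2z+O(|z|^4)$;

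(b) $\operatorname{Re}\langle p,C(q,q,\bar q)\rangle$, if the field is $Jy+C(y,y,y)+O(|y|^4)$ with $C$ symmetric and trilinear, where $Jq=i\omega q$, $J^*p=-i\omega p$ and $\langle p,q\rangle=1$.

## 3 CONVERGENCE OF NOISY FICTITIOUS PLAY IN ARBITRARY GAMES

In this section we prove the upper bound in (1). Write

$$\kappa=\max\Big\{\tfrac34,\sqrt{\tfrac{1+\lambda}2}\Big\},\qquad\text{so that}\qquad4\kappa^2=2+2\max\{\lambda,\tfrac18\}.$$

We first bound the expected maximum of a Gaussian vector of rank two. From this we deduce that (2) shrinks two-dimensional areas when $\gamma>\kappa/\sqrt\pi$. Finally, we turn area contraction into almost sure convergence.

**Lemma 1.** *Let $m_1,\dots,m_n\in\mathbb R^2$ and $S=\sum_im_im_i^\top$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^2$. Then*

$$\pi\Big(\mathbb E\max_i\,m_i\cdot\xi\Big)^2\le\operatorname{tr}S+\tfrac14\sqrt{\det S}.$$

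*Proof.* Let $L$ be the perimeter of the convex hull of the $m_i$, where a segment is counted twice. By Cauchy's formula, the support function of the hull has average $L/(2\pi)$ on the unit circle. Since $\mathbb E|\xi|=\sqrt{\pi/2}$,

$$\mathbb E\max_im_i\cdot\xi=L/\sqrt{8\pi}.\tag{4}$$

The infimum of $\operatorname{tr}(CS)$ over positive definite $C$ with $\det C=1$ is $2\sqrt{\det S}$. It therefore suffices to prove $L^2\le\operatorname{tr}((8I+C)S)$ for each such $C$. Let $c\le1$ be the smaller eigenvalue of $C$ and put $G=(8I+C)^{-1}$. The eigenvalues of $G$ are $1/(8+c)\ge c/(8c+1)$, and both are below $1/8$.

We may assume that $L>0$ and that the vertices of the hull are $m_1,\dots,m_k$, in cyclic order. Let $t_i$ be the unit vector along $m_{i+1}-m_i$, and put $z_i=t_{i-1}-t_i$, with indices modulo $k$. Then $L=\sum_{i\le k} m_i\cdot z_i$, and Cauchy–Schwarz gives

$$L^2\le\operatorname{tr}(G^{-1}S)\sum_iz_i^\top Gz_i.$$

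It remains to show that $\sum_iz_i^\top Gz_i\le1$. For $k=2$ this holds because $\sum|z_i|^2=8$.

For $k\ge3$, the sum is the total squared side length of the convex polygon with vertices $G^{1/2}t_i$. A convex polygon with at least four vertices has an angle of at least $\pi/2$, and deleting that vertex does not decrease the total. So we need only treat three unit vectors $t_1,t_2,t_3$.

Regard these as complex numbers, and put $s=t_1+t_2+t_3$ and $r=|s|$. Then

$$\sum|z_i|^2=9-r^2,\qquad\sum z_i^2=2s^2-6\,t_1t_2t_3\,\bar s.$$

If $r\ge1$, the first identity finishes the proof. Let $r<1$. The eigenvalues of the real matrix $Z=\sum z_iz_i^\top$ have sum $9-r^2$ and difference $|\sum z_i^2|\le2r^2+6r$. Hence

$$\operatorname{tr}(GZ)\le\frac{P}{8+c}+\frac{cQ}{8c+1},\qquad P=\frac{9+6r+r^2}2,\quad Q=\frac{9-6r-3r^2}2.$$

The right side is at most $1$ exactly when $(8-Q)c^2+(8-P)\ge(7-8r^2)c$. Both $8-P$ and $8-Q$ are positive, and

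$$4(8-P)(8-Q)=49-22r^2-24r^3-3r^4\ge49(1-r^2).$$

The inequality of arithmetic and geometric means now gives

$$(8-Q)c^2+(8-P)\ge7c\sqrt{1-r^2}\ge(7-8r^2)c.\qquad\square$$

The next lemma combines this estimate, applied on each edge, with the spectral gap.

**Lemma 2 (Area Contraction).** *In every game on $W$, for every $x\in E$ and every orthonormal pair $u_1,u_2\in E$,*

$$\sum_{j=1}^2\langle u_j,DF(x)u_j\rangle\le-\eta,\qquad\eta:=2-\frac{2\kappa}{\gamma\sqrt\pi}.\tag{5}$$

*Consequently, for $t\ge0$, the map $\phi_t$ multiplies two-dimensional areas by at most $e^{-\eta t}$.*

*Proof.* Let $U_\mu$ be the $n\times2$ matrix with columns $u_1^\mu,u_2^\mu$, and let $S_\mu=U_\mu^\top U_\mu$. With $DR^\mu$ evaluated at $\sigma^\mu(x)$, put

$$\Theta:=\sum_j\langle u_j,D\Phi(x)u_j\rangle=\sum_{\mu,\nu}\rho_\mu w^{\mu\nu}\operatorname{tr}(U_\mu^\top DR^\mu\,U_\nu).$$

Since $b^\mu$ takes values in $\Delta$, equation (3) gives

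$$\gamma\operatorname{tr}(U_\mu^\top DR^\mu U_\nu)=\mathbb E\big[b^\mu(\sigma^\mu+\gamma\xi)\cdot U_\mu U_\nu^\top\xi\big]\le\mathbb E\max_i(U_\mu U_\nu^\top\xi)_i.$$

The vector $U_\nu^\top\xi$ is Gaussian with covariance $S_\nu$. Applying Lemma 1 to the rows of $U_\mu S_\nu^{1/2}$, we obtain

$$\gamma\sqrt\pi\,\Theta\le\sum_{\mu,\nu}\rho_\mu w^{\mu\nu}H_{\mu\nu},\qquad H_{\mu\nu}=\Big(\operatorname{tr}(S_\mu S_\nu)+\tfrac14\sqrt{\det S_\mu\det S_\nu}\Big)^{1/2}.\tag{6}$$

Now write

$$S_\mu=r_\mu\begin{bmatrix}r_\mu+f_\mu&g_\mu\\g_\mu&r_\mu-f_\mu\end{bmatrix},\qquad r_\mu\ge0,\qquad d_\mu=\sqrt{r_\mu^2-f_\mu^2-g_\mu^2},$$

taking all four numbers to be zero when $S_\mu=0$. In these coordinates,

$$H_{\mu\nu}^2=r_\mu r_\nu\big(2r_\mu r_\nu+2f_\mu f_\nu+2g_\mu g_\nu+\tfrac14d_\mu d_\nu\big).$$

For real $h$, let $\mathcal Q(h)=\langle h,Wh\rangle\le\|h\|^2$. By Cauchy–Schwarz,

$$\Big(\sum_{\mu,\nu}\rho_\mu w^{\mu\nu}H_{\mu\nu}\Big)^2\le\mathcal Q(r)\Big(2\mathcal Q(r)+2\mathcal Q(f)+2\mathcal Q(g)+\tfrac14\mathcal Q(d)\Big).\tag{7}$$

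Orthonormality of $u_1,u_2$ says that $\sum_\mu\rho_\mu S_\mu=I$. Equivalently, $\|r\|=1$ and $\langle r,f\rangle=\langle r,g\rangle=0$. Put $\tau=\|f\|^2+\|g\|^2=1-\|d\|^2\in[0,1]$.

By Ky Fan's principle, the values of $\mathcal Q$ on two orthonormal vectors sum to at most $1+\lambda$. Hence $\mathcal Q(f)+\mathcal Q(g)\le\tau(1+\lambda-\mathcal Q(r))$, and so

$$\mathcal Q(r)+\mathcal Q(f)+\mathcal Q(g)\le(1-\tau)\mathcal Q(r)+\tau(1+\lambda)\le1+\tau\lambda.$$

As $0\le\mathcal Q(r)\le1$ and $\mathcal Q(d)\le1-\tau$, the right side of (7) is at most

$$2+2\tau\lambda+\tfrac14(1-\tau)\le4\kappa^2.$$

With (6) and $DF=D\Phi-I$, this proves (5). By Liouville's formula, the left side of (5) is the logarithmic growth rate of the area element spanned by $u_1,u_2$. This gives the last claim. □

The next two lemmas follow the approach of [16, 19]. Since we need to control chain recurrence, we replace the closing lemma used there by a lifting argument.

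**Lemma 3.** *If $\eta>0$, there are finitely many equilibria.*

*Proof.* By (5), the kernel of $DF$ has dimension at most one. So, near an equilibrium, all but one of the equations $F=0$ define an analytic arc. On this arc, the remaining equation either has isolated solutions or holds identically. The non-isolated equilibria therefore form a compact one-dimensional manifold without boundary.

If this manifold is nonempty, it contains a smooth circle $\Gamma\subset X$. Choose a smooth one-form $\alpha$ on $E$ with $\int_\Gamma\alpha\ne0$. As $X$ is convex, $\Gamma$ bounds a smooth, possibly singular, disc $D$ in $X$. The flow fixes $\Gamma$ pointwise, so Stokes' theorem and Lemma 2 give

$$\Big|\int_\Gamma\alpha\Big|=\Big|\int_{\phi_t(D)}d\alpha\Big|\le e^{-\eta t}\operatorname{area}(D)\sup_X\|d\alpha\|\longrightarrow0.$$

This is a contradiction. The compact set of equilibria is therefore discrete, and hence finite. □

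**Lemma 4.** *If $\eta>0$, every internally chain recurrent set $\Lambda\subset X$ consists of equilibria.*

*Proof.* The set $K=\bigcap_{t\ge0}\phi_t(X)$ is compact and invariant, and it contains $\Lambda$. By Lemma 2, the singular values of $D\phi_1$ satisfy $s_1s_2\le e^{-\eta}$. As $s_1$ is bounded on $K$, we have $\sup_Ks_1s_2^{\,d}<1$ for some $d<1$. By Fact 2, $K$ has Hausdorff dimension less than two.

Suppose that $p\in\Lambda$ and $F(p)\ne0$. Take smooth flow-box coordinates $(s,z)$ centred at $p$, with $|s|<2a$ and $|z|<\delta_0$, in which $F=\partial_s$. The map $(s,z)\mapsto(s,|z|)$ is locally Lipschitz, so it sends the part of $K$ in the box to a null set of the plane. By invariance, this image has the form $(-2a,2a)\times Y$. We can therefore choose $\delta\in(0,\delta_0)\setminus Y$.

The compact set $\Sigma=\{|s|\le a,\ |z|=\delta\}$ misses $K$. Hence it misses $\phi_T(X)$ for some $T>0$. Define $\vartheta:E\setminus\Sigma\to\mathbb R/\mathbb Z$ to be $(s+a)/(2a)$ on the tube $\{|s|<a,\ |z|<\delta\}$ and $0$ elsewhere. This map is continuous. Since $\phi_T(X)$ is homeomorphic to the convex set $X$, the restriction of $\vartheta$ to it lifts to a continuous function $V:\phi_T(X)\to\mathbb R$.

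Along an orbit in $K$, the function $V$ has derivative $1/(2a)$ whenever its value is not an integer. In particular it is nondecreasing along such orbits. Put $c=V(p)$, which is not an integer. If $x\in K$ and $V(x)\ge c$, then $V(\phi_1(x))>c$. By compactness and monotonicity, there is $\beta>0$ such that $V(\phi_t(x))\ge c+2\beta$ for all such $x$ and all $t\ge1$.

Choose $\varepsilon$ so that $V$ differs by less than $\beta$ at any two $\varepsilon$-close points of $K$. By induction, every $\varepsilon$-chain in $\Lambda$ starting at $p$ has $V(p_i)>c+\beta$ for $i\ge1$. No such chain returns to $p$, which is a contradiction. □

**Theorem 1.** *If $\gamma>\kappa/\sqrt\pi$, then every game on $W$ has finitely many equilibria, and from every initial state noisy FP converges almost surely to one of them.*

*Proof.* Here $\eta>0$. By Fact 1(a) and Lemma 4, the limit set is almost surely a connected set of equilibria. By Lemma 3, it is a single point. □

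**Remark 2.** The proof used only that an agent's expected action is $\mathbb E\,b^\mu(\sigma^\mu+\gamma\xi)$ for some measurable $b^\mu:\mathbb R^n\to\Delta$. Theorem 1 therefore also covers payoffs that are nonlinear in the reference, and arbitrary randomised decision rules. □

## 4 LIMIT CYCLES SURVIVE BELOW THE THRESHOLD

In this section we prove the lower bounds. We first show that a stable limit cycle traps the learning process, and that a failure of convergence can be reproduced at any lower noise level. We then construct the cycles.

Call action $i$ of agent $\mu$ *used* if $\{b^\mu=e_i\}$ has positive Lebesgue measure. Let $E_0\subset E$ be the affine space on which each $x^\mu$ has coordinate sum one and vanishes on the unused actions. Then $\Phi$ takes values in $X\cap E_0$.

Every periodic solution lies in $X\cap E_0$, since it satisfies $x(t)=\int_0^\infty e^{-s}\Phi(x(t-s))\,ds$. Affine coordinates which vanish on $E_0$ obey $\dot u=-u$. Hence the stability of a limit cycle need only be checked within $E_0$.

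**Lemma 5.** *(a) If (2) has a stable limit cycle then, from every initial state, this cycle is the limit set of noisy FP with positive probability.*

*(b) Let $0<\gamma<\gamma'$. For each $n$-action game on $W$ at noise $\gamma'$, there is a $2n$-action game on $W$ at noise $\gamma$ with the same mean dynamic on $E_0$. When the new actions have initial weight zero, the two learning processes have the same law.*

*Proof.* (a) At each step, every profile of used actions has positive conditional probability. Averages of long sequences of such profiles approximate any point of $X\cap E_0$, so all these points are attainable. By Fact 1(b), the limit set lies in the cycle with positive probability. Being nonempty and invariant, it is then the whole cycle.

(b) Choose $c$ with $\gamma\sqrt{1+c^2}=\gamma'$. Let the first $n$ rows of agent $\mu$'s new matrix be $[A^\mu\ \ cA^\mu]$, and let each remaining row be the average of these. The new actions are never chosen. While they have weight zero, the perceived payoffs of the old actions are $A^\mu(\sigma^\mu+\gamma\xi+c\gamma\xi')$, with $\xi,\xi'$ independent standard Gaussians. This is the old game at noise $\gamma'$. □

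The next lemma lets each agent attach different signs and weights to two groups of neighbours.

**Lemma 6.** *Partition $\mathcal N$ into $S$ and $T$, where $T$ may be empty. Given real numbers with $\alpha_\mu^2+\beta_\mu^2\le1$, define $M_{\mu\nu}=\alpha_\mu w^{\mu\nu}$ for $\nu\in S$ and $M_{\mu\nu}=\beta_\mu w^{\mu\nu}$ for $\nu\in T$.*

*Suppose that $M$ has a simple eigenvalue $\zeta$ with positive real and imaginary parts, and that all eigenvalues other than $\zeta,\bar\zeta$ have smaller real part. Let $Mq=\zeta q$, $M^*p=\bar\zeta p$ and $\langle p,q\rangle=1$, and suppose that*

$$\operatorname{Re}\Big(\zeta\sum_\mu\rho_\mu\bar p_\mu q_\mu|q_\mu|^2\Big)>0.\tag{8}$$

*Then some five-action game on $W$ has a stable limit cycle for all $\gamma$ slightly below $\operatorname{Re}\zeta/\sqrt\pi$.*

*Proof.* Put $h_S=(e_1-e_2)/\sqrt2$ and $h_T=(e_3-e_4)/\sqrt2$, and define the unit vectors

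$$v_\mu=\alpha_\mu h_S+\beta_\mu h_T+\sqrt{1-\alpha_\mu^2-\beta_\mu^2}\;e_5.$$

Let $A^\mu=h_Sv_\mu^\top$ for $\mu\in S$ and $A^\mu=h_Tv_\mu^\top$ for $\mu\in T$. Agents in $S$ use actions $1,2$ and agents in $T$ use actions $3,4$. Each chooses according to the sign of $v_\mu\cdot(\sigma^\mu+\gamma\xi)$.

On $E_0$, take the coordinates $y_\mu=x_1^\mu-x_2^\mu$ for $\mu\in S$ and $y_\mu=x_3^\mu-x_4^\mu$ for $\mu\in T$. Then $v_\mu\cdot\sigma^\mu=(My)_\mu/\sqrt2$, and (2) becomes

$$\dot y_\mu=-y_\mu+\operatorname{erf}\Big(\frac{(My)_\mu}{2\gamma}\Big)=-y_\mu+\frac{(My)_\mu}{\gamma\sqrt\pi}-\frac{(My)_\mu^3}{12\gamma^3\sqrt\pi}+O(|y|^5).$$

The spectral hypotheses of Fact 3 hold at $\gamma_0=\operatorname{Re}\zeta/\sqrt\pi$. Moreover,

$$C(q,q,\bar q)_\mu=-\frac{|\zeta|^2}{12\gamma_0^3\sqrt\pi}\,\zeta\,q_\mu|q_\mu|^2.$$

By (8) and Fact 3(b), the first Lyapunov coefficient is negative. □

**Theorem 2.** *In each of the following cases, some game on $W$ with at most ten actions has a stable limit cycle at noise $\gamma>0$:*

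*(i) $W$ is any network and $\gamma<3/(4\sqrt\pi)$;*

*(ii) $W$ is the directed ring with $N\ge3$ and $\gamma<\cos(\pi/N)/\sqrt\pi$;*

*(iii) $W$ is undirected and $\gamma<\lambda/\sqrt\pi$.*

*In particular, each of these bounds is a lower bound on $\gamma_c(W)$.*

*Proof.* By Lemma 5, it suffices to find stable limit cycles in games with at most five actions, at noise levels arbitrarily close to each bound.

*(i) A slightly rotated coordination game.* Take $n=3$. Identify the plane $\mathbf 1^\perp$ isometrically with $\mathbb C$, so that $e_1-\mathbf 1/3$ is positive real. Let every $A^\mu$ be the orthogonal matrix which fixes $\mathbf 1$ and multiplies this plane by $e^{i\theta}$, where $\theta>0$ is small.

For $y$ in the plane, let $v(y)=e_j-\mathbf 1/3$, where $j$ indexes the largest coordinate of $y$. Put $\Psi(y)=\mathbb E\,v(y+\xi)$, with $\xi$ a standard Gaussian vector in the plane. Write $x^\mu=\mathbf 1/3+z_\mu$. By rotation invariance of the noise, (2) becomes

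$$\dot z_\mu=-z_\mu+\Psi\big(e^{i\theta}(Wz)_\mu/\gamma\big).\tag{9}$$

The map $\Psi$ commutes with permutations of the three actions, that is, with conjugation and with multiplication by $e^{2\pi i/3}$. Its Taylor coefficients in $y,\bar y$ are therefore real, and the only monomials of degree at most three that can occur are $y$, $\bar y^2$ and $y^2\bar y$. To find their coefficients, expand

$$\Psi(y)=e^{-y\bar y/2}\,\mathbb E\big[v(\xi)e^{(\bar\xi y+\xi\bar y)/2}\big].$$

The coefficient of $y$ is $m/2$, where $m=\mathbb E[v(\xi)\bar\xi]$. As $m$ is real, it equals $\mathbb E\max_j(e_j-\mathbf 1/3)\cdot\xi$. By (4), applied to an equilateral triangle of side $\sqrt2$, we get $m=3/(2\sqrt\pi)$.

The coefficient of $y^2\bar y$ is $\mathbb E[v(\xi)\bar\xi|\xi|^2]/16-m/4$. Since $v$ depends only on the direction of $\xi$, and $\mathbb E|\xi|^3=3\,\mathbb E|\xi|$, this equals $-m/16$. Hence, for some real $a$,

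$$\Psi(y)=g\,y+a\bar y^2-\tfrac g8|y|^2y+O(|y|^4),\qquad g=\frac3{4\sqrt\pi}.$$

The eigenvalues of (9) at the origin are the numbers $-1+ge^{i\theta}\zeta/\gamma$ and their conjugates, where $\zeta$ runs over the spectrum of $W$. The eigenvalue $1$ of $W$ is simple, and all others have $\operatorname{Re}\zeta<1$. For small $\theta$, these others satisfy $\operatorname{Re}(e^{i\theta}\zeta)<\cos\theta$. So the spectral hypotheses of Fact 3 hold at $\gamma_0=g\cos\theta$, with $\omega=\tan\theta$.

The critical eigenplane $\{z_1=\dots=z_N\}$ is invariant. On it, the coefficient of $|z|^2z$ is $-ge^{i\theta}/(8\gamma_0^3)$, whose real part is negative. Fact 3(a) gives a stable limit cycle for $\gamma$ just below $g\cos\theta$. Now let $\theta\to0$.

*(ii) Matching pennies on a ring.* We use the ring form of Jordan's game [11]; see also [2]. In Lemma 6 take $T=\emptyset$, all $\beta_\mu=0$, $\alpha_1=-1$ and all other $\alpha_\mu=1$. Then $M$ is orthogonal, with characteristic polynomial $\zeta^N+1$. We may take $\zeta=e^{i\pi/N}$ and $p=q$. Condition (8) holds because $\cos(\pi/N)>0$.

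*(iii) Two communities in pursuit.* Here $\lambda>0$. We first split the network using nodal domains. Let $f\ne0$ be real with $Wf=\lambda f$. It is orthogonal to the constants, so it takes both signs. Let $S_0$ be a connected component of $\{f>0\}$, and $T_0$ one of $\{f<0\}$.

Neighbours of $S_0$ outside $S_0$ have $f\le0$. So $h=f\mathbf 1_{S_0}$ satisfies $Wh\ge\lambda h$ on $S_0$, and hence $\langle h,Wh\rangle\ge\lambda\|h\|^2$. The same holds for $h=-f\mathbf 1_{T_0}$.

By repeatedly assigning an unassigned agent to the set of an assigned neighbour, extend $S_0,T_0$ to a partition of $\mathcal N$ into connected sets $S,T$. The principal submatrices $W_S,W_T$ have simple Perron eigenvalues $\lambda_S,\lambda_T$, and both are at least $\lambda$ by the Rayleigh principle. Let $f_S,f_T$ be their positive unit eigenvectors, extended by zero.

Fix $\ell\in(0,\lambda)$. In Lemma 6 take

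$$(\alpha_\mu,\beta_\mu)=(\ell/\lambda_S,\ \varepsilon)\ \text{ on }S,\qquad(\alpha_\mu,\beta_\mu)=(-\varepsilon,\ \ell/\lambda_T)\ \text{ on }T,$$

which is admissible for small $\varepsilon>0$. Then $M=M_0+\varepsilon M_1$. The matrix $M_0$ is self-adjoint, and its largest eigenvalue $\ell$ has the eigenspace spanned by $f_S,f_T$. In this basis, the compression of $M_1$ to the eigenspace is

$$\begin{bmatrix}0&\tau\\-\tau&0\end{bmatrix},\qquad\tau=\langle f_S,Wf_T\rangle,$$

and $\tau>0$ because some edge joins $S$ to $T$.

By first-order perturbation theory for a semisimple eigenvalue [12, Chapter II, §2.3], $\ell$ splits into simple eigenvalues $\ell\pm i\tau\varepsilon+o(\varepsilon)$. Their eigenprojections converge to those of the compression, which are orthogonal projections. So we can choose $p$ and $q$ both converging to $q^0=(f_S+if_T)/\sqrt2$ as $\varepsilon\to0$.

For small $\varepsilon$, all other eigenvalues have smaller real part. The left side of (8) tends to $\ell\sum_\mu\rho_\mu|q^0_\mu|^4>0$. Thus Lemma 6 applies, with $\operatorname{Re}\zeta\to\ell$. Finally let $\ell\to\lambda$. □

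## 5 EVALUATION OF THE THRESHOLD

In this section we evaluate $\gamma_c$ on particular networks, compare it with the threshold for uniqueness, and transfer the result to payoff noise.

### 5.1 Exact Values and the Spectral Gap

**Corollary 1.** *Every network satisfies (1). Moreover:*

*(a) if $\lambda\le1/8$, then $\gamma_c(W)=3/(4\sqrt\pi)$;*

*(b) on the directed ring with $N\ge3$, $\gamma_c(W)=\max\{3/4,\cos(\pi/N)\}/\sqrt\pi$;*

*(c) if $W$ is undirected and $\lambda\ge0$, then $(1-\lambda)/4\le1-\sqrt\pi\,\gamma_c(W)\le1-\lambda$.*

*Proof.* Combine Theorems 1 and 2. For (b), note that $\sqrt{(1+\cos(2\pi/N))/2}=\cos(\pi/N)$. For (c), note that $\kappa\le1-(1-\lambda)/4$ when $\lambda\ge0$. □

Part (a) covers two-player games, weighted stars, and uniformly weighted complete and complete bipartite graphs, all of which have $\lambda\le0$. It also covers Ramanujan graphs of degree $d\ge255$, however many agents they have, since there $\lambda\le2\sqrt{d-1}/d\le1/8$.

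For the chain in Example 1, the threshold is $3/(4\sqrt\pi)$ for every $w$. Both noise levels at which [9] observed convergence on this chain, $0.5$ and $0.75$, lie above it.

### 5.2 Convergence without Uniqueness

**Proposition 1.** *Let $W$ be any network. If $\gamma<1/\sqrt\pi$, some game on $W$ has at least three equilibria. If $\gamma>1/\sqrt\pi$, every game has a unique equilibrium $x_\gamma$, and*

$$|x_\gamma^\mu-\mathbb E\,b^\mu(\xi)|\le\frac1{\gamma\sqrt\pi}\qquad\text{for all }\mu.$$

*Proof.* For the first claim take $A^\mu=I_2$. A state with $x_1^\mu-x_2^\mu=y$ for all $\mu$ is an equilibrium when $y=\operatorname{erf}(y/(2\gamma))$. This equation has three solutions if $\gamma<1/\sqrt\pi$.

For the second, let $u,v\in\mathbb R^n$ be unit vectors. By (3) and Lemma 1 with $m_i=(u_i,0)$,

$$u\cdot DR^\mu v\le\gamma^{-1}\,\mathbb E\max_iu_i(v\cdot\xi)\le\frac1{\gamma\sqrt\pi}.$$

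So $\Phi$ is a contraction in the norm $\max_\mu|x^\mu|$. The estimate follows from $|\sigma^\mu|\le1$ and $R^\mu(0)=\mathbb E\,b^\mu(\xi)$. □

Since $\kappa<1$, every network has a nonempty range $\gamma_c<\gamma<1/\sqrt\pi$ in which learning converges in all games although equilibria may be multiple. The proposition also answers the question in [9] of whether the fixed point always has a limit as $\gamma\to\infty$. It does, and the limit does not depend on the network.

### 5.3 Noise in the Payoffs

**Corollary 2.** *Suppose instead that each agent plays the action which maximises $A^\mu\sigma^\mu+\gamma\xi^\mu$, as in stochastic FP [5, 8] with Gaussian shocks. If*

$$\gamma>\frac\kappa{\sqrt\pi}\max_\mu\|A^\mu\|_2,$$

*then the process converges almost surely. For every network with $\lambda\le1/8$, the constant $\kappa/\sqrt\pi=3/(4\sqrt\pi)$ cannot be lowered.*

*Proof.* Rescale the payoffs and $\gamma$ together so that $\|A^\mu\|_2\le1$ for all $\mu$ and $\gamma>\kappa/\sqrt\pi$. Then $\xi$ has the law of

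$$A^\mu\xi'+\big(I-A^\mu(A^{\mu})^\top\big)^{1/2}\xi'',$$

with $\xi',\xi''$ independent standard Gaussians. The agent is therefore applying a randomised rule to $\sigma^\mu+\gamma\xi'$, and Remark 2 gives convergence. For orthogonal $A^\mu$, the two noise models have the same law. The three-action games in the proof of Theorem 2(i) thus give sharpness. □

## 6 CONCLUDING REMARKS

We have shown that a fixed amount of measurement noise makes Fictitious Play converge in all games on a network, and that the amount needed is controlled by how well the network is connected. Two mechanisms sustain cycles. A rotation among three actions is available on every network and survives up to $3/(4\sqrt\pi)$. A slow pursuit around a ring, or between two weakly linked communities, can survive almost up to $1/\sqrt\pi$. On good expanders, no game outlasts the first mechanism.

Several questions remain. For general networks with $\lambda>1/8$ we have bounds on $\gamma_c$, but not its exact value. The constant $1/8$ in Corollary 1(a) may be improvable, although the directed ring of five agents shows that it cannot reach $\cos(2\pi/5)\approx0.309$. We have also not determined what happens at $\gamma=\gamma_c$, or the threshold when agents are restricted to two actions.
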